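\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\def\rT{\mathrm{T}}\def\rd{\mathrm{d}}\def\re{\mathrm{e}}\def\rF{\mathrm{F}}
\def\Tr{\operatorname{Tr}}\def\Re{\operatorname{Re}}\def\Im{\operatorname{Im}}
\def\sinc{\operatorname{sinc}}\def\tanc{\operatorname{tanc}}
\def\bE{\mathbf{E}}\def\mR{\mathbb{R}}\def\Ups{\Upsilon}\def\eps{\epsilon}
\def\LQG{\Upsilon_{\mathrm{LQG}}}
\def\cA{\mathcal{A}}\def\cB{\mathcal{B}}\def\cE{\mathcal{E}}\def\cF{\mathcal{F}}
\def\cH{\mathcal{H}}\def\cL{\mathcal{L}}\def\cO{\mathcal{O}}\def\cT{\mathcal{T}}
\def\cV{\mathcal{V}}\def\cW{\mathcal{W}}
\def\sA{\mathsf{A}}\def\sG{\mathsf{G}}\def\sL{\mathsf{L}}\def\sN{\mathsf{N}}
\def\sV{\mathsf{V}}\def\sP{\mathsf{P}}\def\sa{\mathsf{a}}\def\sfb{\mathsf{b}}

\title{Global Equivalence of Quadratic-Exponential and LQG Coherent Quantum
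Control with Full Output Access and a Nonlinearly Coupled Idle Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper is concerned with risk-sensitive control of a linear quantum plant by
field-mediated coherent feedback. The cost is the frequency-domain growth rate of a
quadratic-exponential functional. We assume that a stabilizing linear controller
exists, that the outputs of all the plant noise channels reach the controller with
no zeros on the imaginary axis, and that the controller has one penalized output
channel which is not connected to the plant. Every stabilizing linear controller
can then be augmented with finitely many oscillators and one atom, coupled
nonlinearly to this idle channel, so that the cost is exactly $\theta$ times the
mean square cost for all risk sensitivity parameters $\theta>0$ at once. The feedback
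law is preserved, and the mean square cost changes arbitrarily little. In this class
of controllers there is no risk-sensitive breakdown, and the optimal value is
$\theta$ times the coherent quantum LQG value. In the time domain, this rate is
approached for every $\theta$ when the penalty is switched on and off slowly. With
abrupt switching, it is approached by horizon-dependent controllers for $\theta$ below
a constant determined by the plant and the weights. For stable plants with expensive
control, under explicit nondegeneracy conditions, the equivalence fails for linear
controllers of all orders, and it fails for the augmented ones if a noise channel
is lost.
\end{abstract}

\section{Introduction}

Classical risk-sensitive control of linear Gaussian systems \cite{J73,W81,BV85}
minimizes an exponential moment of a quadratic cost. Its optimal controller is
linear. Its optimal value, divided by the risk sensitivity parameter $\theta$,
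exceeds the linear quadratic Gaussian (LQG) value by a risk premium. It breaks down
at a finite $\theta$, because a finite cost imposes the bound $\theta^{-1/2}$ on the
$\cH_\infty$-norm of the closed loop \cite{GD88}. This bound also explains the
robustness of risk-sensitive controllers.

For open quantum harmonic oscillators (OQHOs), described by the Hudson--Parthasarathy
calculus \cite{HP84}, the corresponding criterion is the quadratic-exponential
functional (QEF) \cite{VPJ18}. Its growth rate has a frequency-domain expression
\cite{VPJ19,VPJ21}, and stationarity conditions are available for measurement-based
controllers \cite{VJP19}. Vladimirov and Petersen \cite{VP23} posed the minimization of
this rate over coherent controllers, which are themselves quantum systems. They
derived first-order optimality conditions and showed that the stationary points are
those of a coherent quantum LQG (CQLQG) problem \cite{NJP09} with a weight depending on
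the solution. That equivalence is infinitesimal. It does not give the optimal value or
the feasible range of $\theta$, and it does not say whether linear controllers suffice.

The present paper addresses these questions under two structural assumptions. First,
the controller receives the outputs of all the noise channels of the plant, with no
zeros on the imaginary axis. The control field reflected by the plant is still lost,
as in \cite{VP23}. Second, one of the penalized output channels of the controller is
idle, that is, not connected to the plant. Classically, such a channel is useless,
since driving it only adds a nonnegative term to the cost. In the quantum case it can
help, because the operator exponential is not monotone. We allow one nonlinear
element, a finite-level atom coupled to the idle channel.

Our main result, Theorem~\ref{th:main}, is that any stabilizing linear controller can
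then be turned into a time invariant controller with finitely many modes whose risk
premium is zero for all $\theta>0$. The feedback law stays the same, and the mean square
cost changes arbitrarily little. Hence, in this class, the risk-sensitive problem is
feasible for every $\theta$, and its value is $\theta$ times that of the
\emph{unweighted} CQLQG problem. In particular, a finite QEF rate implies no
stability margin.

Theorem~\ref{th:gap} shows, for stable plants with expensive control and under
nondegeneracy conditions, that neither the nonlinearity nor the access to the outputs
can be dispensed with. Theorem~\ref{th:time} passes from the frequency-domain rate to
the exponential moments themselves. It covers all $\theta$ for slowly switched
penalties, and small $\theta$ for abruptly switched penalties and horizon-dependent
controllers.

In the vacuum state, a quadratic cost fluctuates only through the terms which create
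pairs of quanta. We cancel these terms by a penalty of small mean value on fields
stored in the controller. A weak dither signal, stored \emph{before} it is used,
makes up for the lost field. The processing of outputs by a downstream system is
related to coherent quantum absorbers \cite{SRZ12,LGK17,T24}, which purify a state
rather than a cost. Reducing a variance by adding an operator on a purifying system,
and imitating a perturbation by a change of classical noise, are ideas from quantum
metrology \cite{EMD11,DKG12}.

The paper is organized as follows. Section~\ref{sec:sys} specifies the plant and the
controllers. Section~\ref{sec:QEF} relates the risk premium to a commutator.
Section~\ref{sec:aug} adds dither and memory to a controller, and
Section~\ref{sec:pair} uses them to represent pair creation terms.
Section~\ref{sec:main} establishes the global equivalence. Section~\ref{sec:gap}
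treats linear controllers and lossy plants, and Section~\ref{sec:time} the time domain.
Section~\ref{sec:conc} concludes. Appendices~\ref{sec:fock} and \ref{sec:path}
contain a Fock space estimate and a homotopy of stabilizing controllers.

\section{Quantum plant and a class of coherent controllers}
\label{sec:sys}

A field is a vector of an even number of quadratures, whose conjugate pairs are called
channels. We write
$J=I\otimes\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$ in any even
dimension. All external fields are quantum Wiener processes in the vacuum state, with
the Ito matrix $I+iJ$. As in \cite{VP23}, the plant and a \emph{linear controller} obey
\begin{align}
\label{plant}
 \rd x&=Ax\rd t+B\rd w+E\rd\eta, & \rd y&=Cx\rd t+D\rd w,\\
\label{contr}
 \rd\xi&=a\xi\rd t+b_1\rd\omega_1+b_2\rd\omega_2+e\rd y, &
 \rd\eta&=c\xi\rd t+\rd\omega_1 .
\end{align}
Here $[x,x^\rT]=2i\Theta_1$ and $[\xi,\xi^\rT]=2i\Theta_2$, with nonsingular real
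antisymmetric matrices $\Theta_1,\Theta_2$, and $D=[I\ \ 0]$ selects some of the channels
of $w$. In terms of a symmetric energy matrix $R_1$ and coupling matrices $M_1,L_1$,
\begin{equation}
\label{par}
 A=2\Theta_1(R_1+M_1^\rT JM_1+L_1^\rT JL_1),\quad B=2\Theta_1M_1^\rT,\quad
 C=2DJM_1,\quad E=2\Theta_1L_1^\rT .
\end{equation}
The analogous parameterization of the controller is equivalent to the physical
realizability conditions \cite{JNP08}
\begin{equation}
\label{PR}
 a\Theta_2+\Theta_2a^\rT+b_1Jb_1^\rT+b_2Jb_2^\rT+eJe^\rT=0,\qquad b_1=\Theta_2c^\rT J .
\end{equation}
The dimensions of $\xi$ and $\omega_2$ are finite but otherwise free. The closed loop
is an OQHO
\[
 \rd X=\cA X\rd t+\cB\rd W,\qquad X=(x,\xi),\quad W=(w,\omega_1,\omega_2),\quad
 \cA=\begin{bmatrix}A&Ec\\ eC&a\end{bmatrix}.
\]
The controller is \emph{stabilizing} if $\cA$ is Hurwitz. The loop is then taken in its
invariant state, which we represent by letting it run from $t=-\infty$. We assume
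throughout that a stabilizing linear controller exists. The criterion process is
$Z=Nx+KU$, where $U=c\xi$ and $N,K$ are given real weights. Its transfer function
from $W$ is denoted by $F$.

In addition, the controller has an \emph{idle channel}
$\rd\eta_0=U_0\rd t+\rd\omega_0$, which does not act on the plant but is penalized.
The running cost is
\begin{equation}
\label{run0}
 \Sigma=Z^\rT Z+\kappa_0U_0^\rT U_0,
\end{equation}
with any fixed $\kappa_0>0$. This is the setting of \cite{VP23} in which $E$ has two
additional zero columns and the control weight is
$\operatorname{diag}(K,\sqrt{\kappa_0}I_2)$.

Let $P=\sum_{j=1}^k\rho_j^*\rho_j$ be a complex positive semi-definite matrix, with
row vectors $\rho_j$, and put $\zeta_j=\rho_j\xi$. We adjoin to (\ref{contr}) an atom
with levels $|0\rangle,\ldots,|k\rangle$, prepared in $|0\rangle$, and couple it to the
idle channel by the operator
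\begin{equation}
\label{atom}
 \sL=(2\kappa_0)^{-1/2}\sum_{j=1}^k\zeta_j^\dagger\otimes|0\rangle\langle j| .
\end{equation}
The result is called an \emph{extended controller} with the linear part (\ref{contr})
and the penalty matrix $P$. It is called stabilizing if its linear part is.

\begin{lemma}
\label{lem:atom}
Consider the subspace on which the atom is in $|0\rangle$ and the idle field is in the
vacuum state. It is invariant under the evolution and under $\Sigma$. On this
subspace, the evolution is that of (\ref{plant}), (\ref{contr}), and
\begin{equation}
\label{run}
 \Sigma=Z^\rT Z+\xi^\rT P\xi,\qquad
 \xi^\rT P\xi=\sum_j\zeta_j^\dagger\zeta_j=\xi^\rT(\Re P)\xi-\pi_0,\qquad
 \pi_0:=\Tr(\Theta_2^\rT\Im P).
\end{equation}
\end{lemma}

\begin{proof}
Let $\sfb$ be the annihilation process of the idle channel. The coupling adds
$\sL\rd\sfb^\dagger-\sL^\dagger\rd\sfb-\frac12\sL^\dagger\sL\rd t$ to the generator of
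the Hudson--Parthasarathy evolution. All three terms vanish on the subspace, since
$\sL|0\rangle=0$ and $\rd\sfb$ annihilates the vacuum. The output drift is
$U_0=(\sL+\sL^\dagger,\,i\sL^\dagger-i\sL)$, whence
$U_0^\rT U_0=2(\sL\sL^\dagger+\sL^\dagger\sL)$. Moreover,
$2\kappa_0\sL\sL^\dagger=\sum_j\zeta_j^\dagger\zeta_j\otimes|0\rangle\langle0|$.
The constant $\pi_0$ comes from $[\xi,\xi^\rT]=2i\Theta_2$.
\end{proof}

Only the restriction to this subspace is used below. A linear controller which drives
the idle channel by $U_0=c_0\xi$ has the running cost (\ref{run}) with the \emph{real}
matrix $P=\kappa_0c_0^\rT c_0$, once $\omega_0$ is counted as part of $\omega_2$. Thus
the controllers of \cite{VP23} are covered by real $P$. The atom permits complex $P$,
which removes the zero-point energy of the penalty.

The main results use the following condition:
\begin{equation}
\label{full}
 D=I,\qquad A-BC\ \text{has no eigenvalues on the imaginary axis}.
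\end{equation}
Its second part is the usual absence of imaginary zeros from $w$ to $y$.

\section{Quadratic-exponential criterion and risk premium}
\label{sec:QEF}

The QEF is $\Xi_{\theta,T}=\bE\exp(\frac\theta2\int_0^T\Sigma\rd t)$. By (\ref{run}),
$\Sigma+\pi_0$ is the sum of squares of the Gaussian process $(Z,\sqrt{\Re P}\,\xi)$.
Let $\cF$ be the transfer function from $W$ to this process. At $s=i\lambda$, put
\[
 \Phi=\cF\cF^*,\qquad\Psi=\cF J\cF^*,\qquad H=\cF^*\cF,\qquad
 D_\theta=\cos(\theta\Psi)-\theta\Phi\sinc(\theta\Psi).
\]
Here $\sinc z=\sin z/z$, and likewise $\tanc z=\tan z/z$. A stabilizing extended
controller is \emph{admissible at} $\theta>0$ if
\begin{equation}
\label{spec}
 \theta\sup_{\lambda\in\mR}\lambda_{\max}(\Phi\tanc(\theta\Psi))<1 .
\end{equation}
Its QEF rate and mean square cost are
\begin{equation}
\label{Ups}
 \Ups_\theta=-\frac1{4\pi}\int_\mR\ln\det D_\theta\,\rd\lambda-\frac\theta2\pi_0,\qquad
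 \Ups_*=\frac12\bE\Sigma=\frac1{4\pi}\int_\mR\Tr\Phi\,\rd\lambda-\frac12\pi_0 .
\end{equation}
Apart from the scalar shift in (\ref{run}), these are the constraint and the objective
of \cite{VP23}. We take (\ref{Ups}) as a definition and do not rely on its identification
with $\lim T^{-1}\ln\Xi_{\theta,T}$. The time-domain statements are proved directly in
Section~\ref{sec:time}.

Let $\LQG$ be the infimum of $\frac12\|F\|_2^2$ over the stabilizing linear controllers of
all orders, where $\|F\|_2^2=\frac1{2\pi}\int\|F(i\lambda)\|_\rF^2\rd\lambda$ and
$\|\cdot\|_\rF$ is the Frobenius norm. Since the operator $\xi^\rT P\xi$ is nonnegative,
every stabilizing extended controller satisfies
\begin{equation}
\label{low}
 \Ups_*\ge\LQG .
\end{equation}
We will use the orthogonal projection $\Pi=\frac12(I-iJ)$, for which
$\Pi^\rT=\overline\Pi=I-\Pi$. A stabilizing extended controller is called
\emph{riskless} if $[H,J]=0$ at all frequencies. Since $H$ is Hermitian, this is
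equivalent to $\Pi^\rT H\Pi=0$.

\begin{lemma}
\label{lem:prem}
A riskless controller is admissible at every $\theta>0$ and has
$\Ups_\theta=\theta\Ups_*$. Any controller which is admissible at $\theta$ satisfies
\begin{equation}
\label{prem}
 \Ups_\theta\ge\theta\Ups_*+\frac{\theta^2}{16\pi}\int_\mR\|[H,J]\|_\rF^2\,\rd\lambda .
\end{equation}
\end{lemma}

\begin{proof}
The matrices $\Phi+i\Psi=2\cF\Pi^\rT\cF^*$ and $\Phi-i\Psi=2\cF\Pi\cF^*$ are positive
semi-definite. For a riskless controller their product is zero, so that
$|i\Psi|=\Phi$. Hence $\theta\Phi\tanc(\theta\Psi)=\tanh(\theta\Phi)$ and
$D_\theta=\re^{-\theta\Phi}$. As $\Phi$ is bounded, the first assertion follows.

For the second, fix $\lambda$. The matrix $t\tanc(t\Psi)$ increases with $t$, so
(\ref{spec}) makes $D_t=(I-t\Phi\tanc(t\Psi))\cos(t\Psi)$ invertible for
$0\le t\le\theta$. As observed in \cite[Theorem~2]{VPJ19}, the identity
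$D_t''=-D_t\Psi^2$ shows that $Y=-D_t^{-1}D_t'$ solves $Y'=Y^2+\Psi^2$ with $Y(0)=\Phi$.
In particular, $Y$ is Hermitian. The matrices $Y_\pm=Y\pm i\Psi$ satisfy
\[
 Y_\pm'=\tfrac12(Y_+Y_-+Y_-Y_+).
\]
For each of them, this is a homogeneous Lyapunov equation with the other as its
coefficient, so both remain positive semi-definite. For $f(t)=-\ln\det D_t$, we obtain
\[
 f'=\Tr Y,\qquad f''=\Tr(Y_+Y_-),\qquad f'''=\Tr(Y_+Y_-Y_++Y_-Y_+Y_-)\ge0 .
\]
Also $f(0)=0$, $f'(0)=\Tr\Phi$ and $f''(0)=\Tr(H^2+HJHJ)=\frac12\|[H,J]\|_\rF^2$.
Taylor's formula and integration over $\lambda$ give (\ref{prem}).
\end{proof}

The following example shows how the penalty can be used. Let the plant be a passive
cavity with the annihilation operator $\sa_1$, with $E=0$ and
$Z=\sa_1+\sa_1^\dagger$. Feed $y$ into an identical cavity $\sa_2$, and take
$\zeta=\tau\sa_2-\tau^{-1}\sa_2^\dagger$. Then $\zeta^\dagger\zeta$ has the mean value
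$\tau^{-2}$ and contains the term $-\sa_2^{\dagger2}$. Since $\sa_2$ differs from
$\sa_1$ by an all-pass factor, this term cancels the contribution of
$\sa_1^{\dagger2}$ to $\Pi^\rT H\Pi$. The difficulty in the general case is that $Z$
also depends on the control field, which never returns to the controller.

\section{Augmenting a controller with dither and memory}
\label{sec:aug}

For a rational matrix function $f$, write $f^\sim(s)=f(-s)^\rT$ and
$f^\#(s)=\overline{f(\bar s)}$. We call $f$ real if $f^\#=f$, in which case
$f^\sim=f^*$ on the imaginary axis. All rational functions below have no poles on this
axis. They are stable or antistable if their poles lie in the left or right half-plane,
respectively. We use two devices. Since a series connection of OQHOs is an OQHO
\cite{GJ09}, inserting them into the channels of a linear controller gives a linear
controller.

\emph{Memory.} Let $\chi$ be a real monic Hurwitz polynomial of degree $k$. Take the
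controllable companion pair of $\chi$, and normalize it by the square root of its
Gramian to a pair $(a_0,b_0)$ with $a_0+a_0^\rT+b_0b_0^\rT=0$. The system with the
matrices $a_0\otimes I_2$, $b_0\otimes I_2$, $-b_0^\rT\otimes I_2$, $I_2$ satisfies
(\ref{PR}) with $\Theta_2=J$. It multiplies one channel by the all-pass function
\begin{equation}
\label{allpass}
 \varphi_\chi(s)=\frac{\det(sI-a_0-b_0b_0^\rT)}{\det(sI-a_0)}=(-1)^k\frac{\chi(-s)}{\chi(s)} .
\end{equation}
By controllability, linear combinations of its variables realize every strictly proper
filter with denominator $\chi(s)$ applied to its input. Equivalently, they realize
every strictly proper filter with denominator $\chi(-s)$ applied to its output.

\emph{Dither.} Given a field $z$ and $\delta>0$, take one oscillator for each component
of $z$. Let $q,p$ be their positions and momenta, with $[q,p^\rT]=2iI$. Each oscillator
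has its own vacuum channel, and $v',v''$ collect the first and second quadratures of
these channels. The equations
\begin{equation}
\label{dither}
 \rd q=-q\rd t+\sqrt2\rd v',\qquad
 \rd p=-(p+\tfrac12\delta^2Jq)\rd t+\sqrt2\rd v''-\delta J\rd z
\end{equation}
with the output $\rd z+\delta q\rd t$ satisfy (\ref{PR}), as direct substitution shows.

Now fix a stabilizing linear controller, called the \emph{base}. Pass each channel of
$\omega_1$ through a memory with $\chi=(s+\gamma)^2$, $\gamma>0$, before it enters the
base. Dither the field $y$ before it enters the base, and dither the output of the base
before it goes to the plant. The resulting linear controller is called the \emph{core}.

The core has the same transfer function from $y$ to $\eta$ as the base. It is
stabilizing, because its closed-loop matrix is block triangular with $\cA$ and other
Hurwitz blocks on the diagonal. Its transfer function $F$ differs from that of the base
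(padded with zero columns) by fixed stable proper factors multiplied by
$\delta/(s+1)$ and by $\varphi_\chi-1=-4\gamma s/(s+\gamma)^2$. The squared norms of
these two functions are $\delta^2/2$ and $4\gamma$. Therefore,
\begin{equation}
\label{conv}
 \|F_{\rm core}-F_{\rm base}\|_2\to0\qquad\text{as }\delta,\gamma\to0 .
\end{equation}

From now on, $W=(w,\omega_1,\omega_2,v)$ is the input of the loop closed by the core,
where $v$ consists of the channels of both dithers. Let $\cT$ be the transfer function
from $W$ to all the output fields of this OQHO. It is real and stable, and
\cite{SP12}
\begin{equation}
\label{Junit}
 \cT J\cT^\sim=J,\qquad\cT(\infty)=I .
\end{equation}
Let $\cL$ be the block of rows of $\cT$ which corresponds to $\omega_1$. It describes the
lost field $\rd\eta+C_\eta x\rd t$, where $C_\eta=2JL_1$. Let $\cO$ consist of the other
rows. If $D=I$, the corresponding fields all leave the loop from the controller, and
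are therefore available to it.

\begin{lemma}
\label{lem:rank}
Under (\ref{full}), the $v''$-columns of $\cL$ vanish, and its $v'$-columns form a matrix
$\Gamma$ such that $(s+1)\Gamma(s)$ is proper and has full row rank on the imaginary
axis and at infinity.
\end{lemma}

\begin{proof}
The momenta in (\ref{dither}) affect only the outputs of the channels $v$, which gives
the first claim. In terms of the matrices of the base,
\[
 \frac{s+1}{\sqrt2\delta}\Gamma(s)=[I\ \ 0]+[C_\eta\ \ c](sI-\cA)^{-1}
 \begin{bmatrix}E&0\\0&e\end{bmatrix}.
\]
This has full row rank at infinity. Suppose a row $z_3$ annihilates it at
$s=i\lambda$, and put $[z_1\ z_2]=z_3[C_\eta\ c](sI-\cA)^{-1}$. Then $z_3=-z_1E$ and
$z_2e=0$. The definition of $z_1,z_2$ now reduces to
\[
 z_2(sI-a)=0,\qquad z_1(sI-A+EC_\eta)=0 .
\]
By (\ref{par}), $(A-EC_\eta)\Theta_1=-\Theta_1(A-BC)^\rT$, so that $A-EC_\eta$ has no
imaginary eigenvalues. Hence $z_1=0$, and so $z_3=0$.
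\end{proof}

Let $\mathbf e_j$ be the unit rows indexed by the components of $W$. We introduce real
\emph{basic rows} $d_1,\ldots,d_l$ of three types, each with a class of permitted scalar
coefficients:
\begin{center}
\begin{tabular}{lll}
(I)& $\mathbf e_j/(s+\gamma)$ and $\mathbf e_j/(s+\gamma)^2$, with $j$ in $\omega_1$;
 & constants;\\
(II)& $\mathbf e_j/(1-s)$, with $j$ in $v$; & proper antistable functions;\\
(III)& $\cO_j/(1+s)$, with $\cO_j$ a row of $\cO$; & proper stable functions.
\end{tabular}
\end{center}
Let $\cV$ be the complex space of rows $\sum_k\phi_kd_k$ with permitted $\phi_k$. It is
closed under $f\mapsto f^\#$.

\begin{lemma}
\label{lem:store}
Let $D=I$. For any finite set of rows $r_j\in\cV$, memories can be attached to the core,
and a penalty matrix chosen, so that the following holds. The extended controller is
stabilizing and has the same transfer function from $y$ to $\eta$ and the same
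$\|F\|_2$ as the core. Up to conjugation by an all-pass matrix which commutes with $J$,
\begin{equation}
\label{Hsum}
 H=F^\sim F+\sum_jr_j^\#\vee r_j,\qquad\text{where}\quad
 f\vee g:=\tfrac12(f^\sim g+g^\sim f).
\end{equation}
Furthermore, $\bE(\xi^\rT P\xi)=2\sum_j\|r_j\Pi\|_2^2$, where a real row $r_j$
contributes $\|r_j\|_2^2$.
\end{lemma}

\begin{proof}
Put a memory with a polynomial $\chi$ in front of every channel of $v$, and behind
every output channel described by $\cO$. The latter memories do not act on the loop.
The former multiply the vacuum input by $\varphi_\chi$ on the channels $v$, which
accounts for the all-pass matrix. If $\chi$ has sufficiently many factors, each $r_j$ is
the transfer function from $W$ to a linear combination $\zeta_j=\rho_j\xi$ of memory
variables. Take $P=\sum\rho_j^*\rho_j$. If $r_j=r'+ir''$ with real $r',r''$, then
$\Re(\rho_j^*\rho_j)$ contributes $r'^\sim r'+r''^\sim r''=r_j^\#\vee r_j$ to $H$.
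Finally, the quantum Ito isometry gives
$\bE(\zeta_j^\dagger\zeta_j)=\frac1{2\pi}\int r_j(I-iJ)r_j^*\rd\lambda$. For real $r_j$,
the term with $J$ is odd in $\lambda$.
\end{proof}

\section{Representation of pair creation terms}
\label{sec:pair}

A row $h$ with $h=h\Pi$ is called a \emph{creation row}. It satisfies $h^\#\Pi=0$. The
product $\vee$ is symmetric and bilinear, and for any scalar function $\phi$,
\begin{equation}
\label{vee}
 \Pi^\rT(f\vee g)\Pi=(f\Pi)\vee(g\Pi),\qquad(\phi f)\vee g=f\vee(\phi^\sim g).
\end{equation}
In particular, $f\vee g$ is unchanged if both rows are multiplied by $\varphi_\chi$, or
both by $1/\varphi_\chi$. Let $\cW$ be the space of finite sums
\begin{equation}
\label{cW}
 \sum_jh_j\vee(f_j\Pi),\qquad h_j,f_j\in\cV,\quad h_j=h_j\Pi .
\end{equation}
These are the terms which the controller will be able to cancel. The next lemma is the
key step.

\begin{lemma}
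\label{lem:span}
Under (\ref{full}), $h\vee h\in\cW$ for every strictly proper creation row $h$.
\end{lemma}

\begin{proof}
Let $\cE$ be the space of strictly proper creation rows whose $\omega_1$-block is
$O(s^{-2})$ at infinity.

\emph{Step 1: splitting a row $h\in\cE$.} Since $\cL(\infty)$ selects $\omega_1$, we have
$hJ\cL^\sim=O(s^{-2})$. By Lemma~\ref{lem:rank}, the row
\[
 g=-hJ\cL^\sim(\Gamma\Gamma^\sim)^{-1}\Gamma
\]
is strictly proper and has no imaginary poles. Let $g_\pm$ be the rows with the
$v'$-block $\pm ig$, the $v''$-block $g$, and zeros elsewhere. Then
\[
 g_+\Pi=g_+,\qquad g_-\Pi=0,\qquad g_\pm J\cL^\sim=-g\Gamma^\sim=hJ\cL^\sim .
\]
Put $\alpha=g_+$, $\beta=h-g_+$ and $\widehat\alpha=g_+-g_-$. Thus $h=\alpha+\beta$, where
$\alpha$ and $\beta$ are creation rows, $\alpha$ is supported on $v$, and
$\widehat\alpha\Pi=\alpha$. Both $f=\beta$ and $f=\widehat\alpha$ satisfy
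$fJ\cL^\sim=0$. By (\ref{Junit}), for such a row,
\[
 f=(fJ\cT^\sim J^{-1})\cT=(fJ\cO^\sim J^{-1})\cO .
\]
Hence $\beta$ and $\widehat\alpha$ are combinations of the rows of $\cO$ with strictly
proper coefficients.

\emph{Step 2: $h_1\vee h_2\in\cW$ for $h_1,h_2\in\cE$.} By Step~1,
\[
 h_1\vee h_2=\alpha_1\vee\alpha_2+\beta_1\vee\beta_2
 +\beta_1\vee(\widehat\alpha_2\Pi)+\beta_2\vee(\widehat\alpha_1\Pi).
\]
Choose a real monic Hurwitz $\chi$ such that $\chi(s)\chi(-s)$ is a common denominator of
the entries of $\alpha_k$ and of the coefficients of $\beta_k,\widehat\alpha_k$. Multiply
both factors of the first term by $1/\varphi_\chi$. They become antistable, and hence
are elements of $\cV$ of type (II). Multiply both factors of the other terms by
$\varphi_\chi$. The coefficients become stable, which gives elements of type (III).
The products are unchanged, and they now have the form (\ref{cW}).

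\emph{Step 3: the general case.} Let $h_0$ be the row of type (I), proportional to
$1/(s+\gamma)$, whose $\omega_1$-block has the same $s^{-1}$ coefficient as that of $h$.
Since $\Pi$ acts on each channel separately, $h_0$ is a creation row, and
$h_1=h-h_0\in\cE$. We have
\[
 h\vee h=h_1\vee h_1+h_0\vee(h+h_1).
\]
There is an $f\in\cV$ such that $h+h_1-f$ is $O(s^{-2})$ and its $\omega_1$-block is
$O(s^{-3})$. Indeed, as $\cT(\infty)=I$, constant multiples of the rows (III) remove the
$s^{-1}$ term outside $\omega_1$. The rows (I) then remove the $s^{-1}$ and $s^{-2}$ terms
in $\omega_1$. With $h_2=(h+h_1-f)\Pi$, it follows from (\ref{vee}) that
\[
 h_0\vee(h+h_1)=h_0\vee(f\Pi)+\frac{h_0}{1+s}\vee\big((1-s)h_2\big).
\]
The first term has the form (\ref{cW}), and both factors of the second are in $\cE$.
Step~2 completes the proof.
\end{proof}

The next lemma will make the cancelling penalty nonnegative. Put
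$\Delta=\sum_{k=1}^ld_k^\sim d_k$.

\begin{lemma}
\label{lem:sos}
For every $f\in\cV$ and all sufficiently large $\varkappa$, the function
$\varkappa\Delta-f^\#\vee f$ is a finite sum of terms $g^\sim g$ with real $g\in\cV$.
\end{lemma}

\begin{proof}
By splitting $f$ into its real and imaginary parts, we may assume that
$f=\sum_kf_k$, where $f_k=\phi_kd_k$ with real permitted $\phi_k$. Then
\[
 \varkappa\Delta-f^\sim f=\sum_{j<k}(f_j-f_k)^\sim(f_j-f_k)
 +\sum_k(\varkappa-l\phi_k^\sim\phi_k)d_k^\sim d_k .
\]
If $\varkappa>l\max_k\sup_\lambda|\phi_k(i\lambda)|^2$, scalar spectral factorization
gives $\varkappa-l\phi_k^\sim\phi_k=\psi_k^\sim\psi_k$. Here $\psi_k$ is real and proper
and has the same denominator as $\phi_k$. Hence $\psi_kd_k\in\cV$.
\end{proof}

\section{Global equivalence to the CQLQG control problem}
\label{sec:main}

\begin{theorem}
\label{th:main}
Suppose the plant satisfies (\ref{full}) and the cost (\ref{run0}) includes an idle
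channel. For every stabilizing linear controller and every $\eps>0$, there is a riskless
extended controller which has the same transfer function from $y$ to $\eta$ and whose
mean square cost differs from that of the given controller by at most $\eps$. This
single controller is admissible at every $\theta>0$ and has
$\Ups_\theta=\theta\Ups_*$. Consequently,
\begin{equation}
\label{equiv}
 \inf\Ups_\theta=\theta\,\LQG\qquad\text{for every }\theta>0,
\end{equation}
where the infimum is over the extended controllers admissible at $\theta$. One sequence
of controllers is minimizing for all $\theta$.
\end{theorem}

\begin{proof}
Take the given controller as the base. By (\ref{conv}), choose $\delta,\gamma$ so that the
core changes the mean square cost by at most $\eps/2$. Choose $\sigma>0$ with
$\sigma\sum_k\|d_k\|_2^2\le\eps/2$. The function $F^\sim F+\sigma\Delta$ is a sum of terms
$f\vee f$ with strictly proper rows $f$. Hence, by (\ref{vee}) and
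Lemma~\ref{lem:span},
\begin{equation}
\label{amp}
 \Pi^\rT(F^\sim F+\sigma\Delta)\Pi=\sum_jh_j\vee(f_j\Pi),\qquad
 h_j,f_j\in\cV,\quad h_j=h_j\Pi .
\end{equation}
For $\tau>0$, put $r_j=\tau h_j^\#-\tau^{-1}f_j\in\cV$. Then
$r_j\Pi=-\tau^{-1}f_j\Pi$ and $r_j^\#\Pi=\tau h_j-\tau^{-1}f_j^\#\Pi$, so that
\begin{equation}
\label{cancel}
 \Pi^\rT(r_j^\#\vee r_j)\Pi=-h_j\vee(f_j\Pi)+\tau^{-2}\Pi^\rT(f_j^\#\vee f_j)\Pi .
\end{equation}
For all large $\tau$, Lemma~\ref{lem:sos} provides finitely many real $g_k\in\cV$ with
\begin{equation}
\label{rest}
 \sum_kg_k^\sim g_k=\sigma\Delta-\tau^{-2}\sum_jf_j^\#\vee f_j .
\end{equation}
Apply Lemma~\ref{lem:store} to the rows $r_j$ and $g_k$ together. By (\ref{Hsum}) and
(\ref{amp})--(\ref{rest}), the resulting controller has $\Pi^\rT H\Pi=0$, so it is
riskless. Its mean penalty is
\[
 \bE(\xi^\rT P\xi)=2\sum_j\|r_j\Pi\|_2^2+\sum_k\|g_k\|_2^2
 \le2\tau^{-2}\sum_j\|f_j\|_2^2+\sigma\sum_k\|d_k\|_2^2 .
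\]
The rows $f_j$ do not depend on $\tau$. So for large $\tau$ this is at most $\eps$, and
it adds at most $\eps/2$ to $\Ups_*$.

Lemma~\ref{lem:prem} now gives admissibility and $\Ups_\theta=\theta\Ups_*$ for all
$\theta$. Applying the construction to a minimizing sequence of the CQLQG problem, with
$\eps\to0$, shows that the infimum in (\ref{equiv}) is at most $\theta\LQG$. The reverse
inequality follows from (\ref{prem}) and (\ref{low}).
\end{proof}

Stability margins are properties of the feedback law from $y$ to $\eta$, which the
construction preserves. Thus every stabilizing law, however close to instability, has an
implementation which is admissible at all $\theta$. In the class of extended
controllers, there is no counterpart of the classical equivalence \cite{GD88} between
risk-sensitive feasibility and an $\cH_\infty$ bound.

\section{Linear controllers and lossy plants}
\label{sec:gap}

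We now allow any $D=[I\ \ 0]$ and write $B=[B_1\ \ B_2]$ accordingly. The block $B_2$
corresponds to the noise channels whose outputs do not reach the controller.

\begin{theorem}
\label{th:gap}
Let $A$ be Hurwitz and $Z=(N_1x,\sqrt\kappa\,U)$. Consider either of the following cases:
\begin{itemize}
\item[\rm(i)] $B^\rT N_1^\rT N_1B$ does not commute with $J$, and the controllers are those
with real $P$, which include the linear controllers of all orders;
\item[\rm(ii)] $B_2^\rT N_1^\rT N_1B_2$ does not commute with $J$, and all extended
controllers are allowed.
\end{itemize}
Then there are $\kappa_1,c_1>0$ such that, for all $\kappa\ge\kappa_1$ and $\theta>0$, every
such controller which is admissible at $\theta$ satisfies
\[
 \Ups_\theta\ge\theta\,\LQG+c_1\min(\theta,\theta^2).
\]
\end{theorem}

\begin{proof}
Let $F_0$ be the transfer function of $Z$ for $U=0$, padded with zeros when necessary. A
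decoupled damped oscillator is a stabilizing controller, so $2\LQG\le\|F_0\|_2^2$. For a
given controller, put $\varrho^2=\kappa\bE(U^\rT U)+\bE(\xi^\rT P\xi)$. The transfer
function of $N_1x$ differs from $F_0$ by at most $c_2\varrho/\sqrt\kappa$ in norm, where
$c_2=\|N_1(sI-A)^{-1}E\|_\infty$. Hence
\[
 2\Ups_*\ge\|F_0\|_2^2-2c_2\|F_0\|_2\,\varrho/\sqrt\kappa+\varrho^2 .
\]
Fix a small $\eps>0$, and let $\sqrt\kappa\ge c_2\max(1,2\|F_0\|_2/\eps)$. If
$\varrho>2\eps$, then $\Ups_*\ge\LQG+\eps^2$, and the claim follows from (\ref{prem}).
Otherwise $\|F-F_0\|_2\le4\eps$, and for real $P$ also $\|\cF-F_0\|_2\le4\eps$.

In case (i), let $\sP$ be the orthogonal projection onto the $w$-components. In case (ii),
let $\sP(\lambda)$ project onto the vectors $(z,0)$ whose $w$-component $z$ lies in the
kernel of $D+C(i\lambda I-A)^{-1}B$. The closed-loop response to such a vector is
$x=(i\lambda I-A)^{-1}Bz$, $\xi=0$. So in case (ii), $(H-F^*F)\sP=0$, and
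\[
 \sP[H,J]\sP=\sP[F^*F,J]\sP .
\]
In both cases, therefore, $\sP[H,J]\sP$ differs from $\sP[F_0^*F_0,J]\sP$ by $O(\eps)$ in
$L^1(\mR)$, uniformly over the controllers.

As $\lambda\to\infty$, the matrix $\lambda^2\sP[F_0^*F_0,J]\sP$ tends to the nonzero
commutator in the hypothesis, bordered by zeros. Hence
$\int_I\|\sP[F_0^*F_0,J]\sP\|_\rF\rd\lambda=2c_3>0$ for some bounded interval $I$, with
$I$ and $c_3$ independent of $\kappa$ and of the controller. If $\eps$ is small enough,
then $\int_I\|[H,J]\|_\rF\rd\lambda\ge c_3$. By the Cauchy--Schwarz inequality, the
integral in (\ref{prem}) is at least $c_3^2/|I|$. Together with (\ref{low}), this proves
the claim.
\end{proof}

When (\ref{full}) also holds, part (i) and Theorem~\ref{th:main} show that a nonlinear
controller outperforms all linear controllers by a positive margin, although the plant
is linear and its state is Gaussian. Part (ii) applies whenever $B_2\ne0$, for a
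suitable weight. Indeed, take a row $N_1$ with $N_1B_2\ne0$, and note that a real matrix
of rank one cannot commute with $J$. Thus, for a stable plant, (\ref{equiv}) can hold for
all weights only if no lost noise channel is coupled to the plant.

\section{Exponential moments in the time domain}
\label{sec:time}

For a Lipschitz function $g:\mR\to[0,1]$ with compact support, put
$Q_g=\int g(t)\Sigma(t)\rd t$. In part (b) below, the matrices in (\ref{contr}) and $P$ are
continuous functions of time, subject to (\ref{PR}) with a constant $\Theta_2$.
Lemma~\ref{lem:atom} applies to such controllers without change.

\begin{theorem}
\label{th:time}
{\rm(a)} For every riskless controller and every $\theta>0$,
\[
 \ln\bE\re^{\frac\theta2Q_g}-\theta\Ups_*\int_\mR g\,\rd t\longrightarrow0
 \qquad\text{as }\|\dot g\|_{L^2}\to0 .
\]
{\rm(b)} Under the assumptions of Theorem~\ref{th:main}, there is a $\theta_0>0$, depending
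only on the plant and the weights, with the following property. For any
$0<\theta<\theta_0$ and $\eps>0$, there are $\ell>0$ and time-varying extended controllers of
a fixed order, one for each horizon $T\ge4\ell$, such that
\[
 \lim_{T\to\infty}\frac1T\ln\Xi_{\theta,T}\le\theta(\LQG+\eps).
\]
On $[2\ell,T-2\ell]$, they all coincide with one riskless controller. The loop starts in
the invariant state for its initial parameters.
\end{theorem}

\begin{proof}
Write $\Sigma=X^\rT SX-\pi_0$ with a real matrix $S\succeq0$, and
$X(t)=\int k(t,u)\rd W(u)$, where $k(t,u)=0$ for $t<u$. For an interval $I$, define the
kernels
\[
 \cH_I(u,u')=\int_Ik(t,u)^\rT S(t)k(t,u')\rd t,\qquad
 \sA_I=4V^\rT\cH_I\overline V,\qquad\sG_I=2V^\rT\cH_IV .
\]
Here $V$ is a constant matrix with orthonormal columns and $VV^*=\Pi$. We have
$\rd W=\sqrt2(V\rd\sa^\dagger+\overline V\rd\sa)$ for a vector $\sa$ of annihilation
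processes. So if $I$ is bounded, or $S$ has compact support, normal ordering puts
$Q=\int_I\Sigma\rd t$ into the form of Lemma~\ref{lem:fock}, with the operator $\sA_I$ and
the two-particle vector $\sG_I$. It remains to estimate the quantity $\beta$ of that lemma.

\emph{Slow variation.} Let $(\cA,\cB,S)$ be a Lipschitz function of $\mu\in[0,1]$, with
$\cA$ Hurwitz and $[H,J]=0$ for every $\mu$. Let $\mu=\mu(t)$ be Lipschitz, with
$\sup|\dot\mu|$ small unless $\cA$ is constant. The frozen quadratic Lyapunov functions
then give uniform exponential stability. Below, $c_4,c_5>0$ denote constants which depend
only on the family and may change from line to line.

For $u'\le u\le t$, variation of constants shows that freezing $\mu$ at $\mu(u')$ changes
the integrand of $\cH_\mR(u,u')$ by at most
$c_4\re^{-c_5(t-u')}\int_{u'}^t|\dot\mu|$. The frozen kernel is the inverse Fourier
transform of $H$. It commutes with $J$, and so contributes nothing to $\sG_\mR$.
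Integration over $t\ge u$ gives
\[
 \|\sG_\mR(u,u')\|_\rF\le c_4\re^{-c_5(u-u')}
 \int_{u'}^\infty\re^{-c_5(t-u')}|\dot\mu(t)|\rd t .
\]
By symmetry and Young's inequality,
\begin{equation}
\label{slow}
 \|\sG_\mR\|_{L^2}\le c_4\|\dot\mu\|_{L^2}.
\end{equation}

\emph{Part (a).} Apply (\ref{slow}) to the family $(\cA,\cB,\mu S)$ with $\mu=g$. Since
$\|\sA_\mR\|\le4\|\cF\|_\infty^2$, we have
$\beta\le c_4\theta\re^{2\theta\|\cF\|_\infty^2}\|\dot g\|_{L^2}\to0$. As
$\bE Q_g=2\Ups_*\int g\,\rd t$, Lemma~\ref{lem:fock} gives the claim.

\emph{Part (b).} Lemma~\ref{lem:family} provides a Lipschitz family of riskless controllers
with $\Ups_*\le\LQG+\eps$ at $\mu=1$, whose member at $\mu=0$ is a copy of a fixed reference
controller. A superscript $0$ will refer to the time invariant loop with $\mu=0$.

Since $\sG^0_\mR=0$, the kernel $\sG^0:=\sG^0_{[0,\infty)}=-\sG^0_{(-\infty,0]}$ is supported
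in $u,u'\le0$. It decays exponentially in $|u|+|u'|$ there, so it is square integrable.
Choose $\theta_0>0$ so that
\begin{equation}
\label{theta0}
 2\theta_0\,\re^{2\theta_0\|\cF^0\|_\infty^2}\|\sG^0\|_{L^2}\le1 .
\end{equation}
By Lemma~\ref{lem:family}, both norms equal those of the reference controller. Hence
$\theta_0$ does not depend on $\eps$.

Let $\mu(t)$ vanish outside $[\ell,T-\ell]$, equal $1$ on $[2\ell,T-2\ell]$, and be linear
in between. Let $\ell\to\infty$, with an arbitrary choice of $T\ge4\ell$. In the identity
\[
 \sG_{[0,T]}=\sG_\mR-\sG_{(-\infty,0]}-\sG_{[T,\infty)},
\]
the first term is $O(\ell^{-1/2})$ by (\ref{slow}), and $\sG_{(-\infty,0]}=-\sG^0$. The
kernel $\sG_{[T,\infty)}(T+u,T+u')$ equals $\sG^0(u,u')$ when $u,u'>-\ell$. Elsewhere, both
are bounded by $c_4\re^{-c_5(|u|+|u'|)}$. Therefore
\[
 \sG_{[0,T]}=\sG^0-\sG^0(\cdot-T,\cdot-T)+o(1)\quad\text{in }L^2 .
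\]
The kernel of $\sA_{[0,T]}$ is bounded by $c_4\re^{-c_5|u-u'|}$. It converges pointwise to
that of $\sA^0_{[0,\infty)}$, and after the shift by $T$, to that of
$\sA^0_{(-\infty,0]}$. So these operators are uniformly bounded and converge strongly.
The same then holds for their exponentials and the tensor squares of the latter. Both
limit operators have norm at most $4\|\cF^0\|_\infty^2$. It follows from (\ref{theta0}) that
\[
 \limsup_{\ell\to\infty}\ \sup_{T\ge4\ell}\beta
 \le2\theta\,\re^{2\theta\|\cF^0\|_\infty^2}\|\sG^0\|_{L^2}<1 .
\]
Fix a large $\ell$. By Lemma~\ref{lem:fock}, $\ln\Xi_{\theta,T}$ differs from
$\frac\theta2\int_0^T\bE\Sigma\,\rd t$ by a quantity bounded in $T$. By exponential
stability, the latter is $\theta\Ups_*T+O(1)$, with $\Ups_*$ evaluated at $\mu=1$.
\end{proof}

For example, let $g$ be a trapezoid on $[0,T]$ with ramps of length $\sqrt T$. Part (a) and
Markov's inequality show that, for any $\eps>0$, the probability of
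$Q_g>2(\Ups_*+\eps)T$ decays faster than every exponential of $T$. An abrupt cut creates
pairs of quanta at the two ends of the interval. They are described by $\sG^0$ and are the
reason for the restriction on $\theta$ in part (b).

\section{Conclusion}
\label{sec:conc}

Under the access condition (\ref{full}) and with one idle channel, the coherent
risk-sensitive problem over extended controllers has the value $\theta\LQG$ for every
$\theta$. Its near-optimal controllers are obtained from those of the CQLQG problem by
finitely many rational operations and scalar spectral factorizations. For stable plants
with expensive control, under the conditions of Theorem~\ref{th:gap}, a positive risk
premium reappears if the controller is linear or a noise channel is lost.

The construction removes the fluctuations of the cost while leaving the feedback law
intact. Any robustness gained by minimizing the QEF rate in this setting must therefore
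come from restrictions on the controller.

We have not determined whether the idle channel is necessary, or what happens under
abrupt switching for $\theta\ge\theta_0$. The norm of the penalty matrix is not controlled
as $\eps\to0$. By Jensen's inequality, a controller outside the extended class can have an
exponential growth rate below $\theta\LQG$ only if it also improves on the linear CQLQG
optimum in mean square.

\appendix

\section{Exponential moments of quadratic operators in Fock space}
\label{sec:fock}

Let $\sA\succeq0$ be a bounded operator on a one-particle space, and let $\sN$ be its
differential second quantization. Let $\sG$ be a symmetric two-particle vector, and let
$\sV$ be the sum of the pair creation operator
$\iint\sa^\dagger(u)^\rT\sG(u,u')\sa^\dagger(u')\rd u\,\rd u'$ and its adjoint. The operator
$\sN+\sV$ is essentially self-adjoint on the finite-particle vectors, which are analytic
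vectors for it.

\begin{lemma}
\label{lem:fock}
Let $Q=\bE Q+\sN+\sV$, where $\bE$ is the vacuum expectation. If
$\beta:=\theta\|(\re^{\theta\sA/4}\otimes\re^{\theta\sA/4})\sG\|<1$, then
\[
 0\le\ln\bE\re^{\frac\theta2Q}-\frac\theta2\bE Q\le-2\ln(1-\beta).
\]
\end{lemma}

\begin{proof}
The lower bound is Jensen's inequality. For the upper bound we use the Dyson expansion.
The creation and annihilation parts of $\sV(t)=\re^{t\sN}\sV\re^{-t\sN}$ have the kernels
$(\re^{\pm t\sA})^{\otimes2}\sG$. As $\sA\succeq0$, their norms are at most $\beta/\theta$
for $0\le t\le\theta/4$. Hence $\sV(t)$ has norm at most $2(j+2)\beta/\theta$ on vectors with
at most $j$ particles. With $\psi_0$ the vacuum, the vectors
\[
 \psi_n(t)=\int_{0<t_1<\cdots<t_n<t}\sV(t_1)\cdots\sV(t_n)\psi_0\,\rd t_1\cdots\rd t_n
\]
therefore satisfy
$\|\psi_n(t)\|\le\frac{t^n}{n!}\prod_{j=1}^n(4j\beta/\theta)\le\beta^n$. Since
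$\sN\psi_0=0$, we have $\psi_n(t)=\int_0^t\re^{u\sN}\sV\psi_{n-1}(t-u)\rd u$, so that
$\dot\psi_n=\sN\psi_n+\sV\psi_{n-1}$. The partial sums $\sigma_n=\psi_0+\cdots+\psi_n$ thus obey
\[
 \dot\sigma_n=(\sN+\sV)\sigma_n-\sV\psi_n,\qquad\|\sV\psi_n\|=O(n\beta^n).
\]
Apply a spectral projection $\sP$ of $\sN+\sV$ for a bounded interval, and let
$n\to\infty$. This gives $\re^{t(\sN+\sV)}\sP\psi_0=\sP\sum_n\psi_n(t)$. By monotone
convergence,
$\bE\re^{\frac\theta2(\sN+\sV)}=\|\sum_n\psi_n(\theta/4)\|^2\le(1-\beta)^{-2}$.
\end{proof}

\section{Paths of riskless controllers}
\label{sec:path}

The first part of the next proof is a Youla-type interpolation. Related connectivity
results for classical controllers can be found in \cite{TZL23}.

\begin{lemma}
\label{lem:family}
Under the assumptions of Theorem~\ref{th:main}, there is a riskless reference controller
with the following property. For every $\eps>0$, there is a family of riskless controllers,
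Lipschitz in $\mu\in[0,1]$ and with constant $\Theta_2$, such that $\Ups_*\le\LQG+\eps$ at
$\mu=1$. At $\mu=0$, the running cost is that of the reference controller, up to unused
channels and a real all-pass transformation of $W$ which commutes with $J$.
\end{lemma}

\begin{proof}
\emph{Base controllers.} After a change of variables, any linear controller has
$\Theta_2=J$. Any triple $(a,c,e)$ of even order can be completed to a solution of
(\ref{PR}) as follows. Put $b_1=Jc^\rT J$ and
$R=-(aJ+Ja^\rT+b_1Jb_1^\rT+eJe^\rT)$. Let the columns of $b_2$ for the first and second
quadratures be $I$ and $R^\rT/2$. Then $b_2Jb_2^\rT=R$. This completion is smooth in
$(a,c,e)$. Two completions $b_2,\widehat b_2$ of the same triple are joined by
$[b_2\cos t\ \ \widehat b_2\sin t]$. So it suffices to join triples, provided that unused
channels may be added.

Since a stabilizing controller exists, there are $G_1,G_2$ with $A+EG_1$ and $A-G_2C$
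Hurwitz. The reference base is a completion of $(A+EG_1-G_2C,G_1,G_2)$. Let $(a,c,e)$ be the
triple of a stabilizing controller with cost below $\LQG+\eps/2$. For $0\le\mu\le1$,
consider the triple defined by the noise-free equations
\begin{align*}
 \dot z&=(A+EG_1)z+(1-\mu)G_2\iota, & \dot z'&=Az'+Ec\xi+\mu G_2\iota,\\
 \dot\xi&=a\xi+e(Cz'+\mu\iota), & U&=G_1z+c\xi,\qquad\iota:=y-C(z+z').
\end{align*}
In the coordinates $x-z-z'$, $z$, $(z',\xi)$, the closed loop is block triangular with the
diagonal blocks $A-G_2C$, $A+EG_1$, $\cA$. Hence it is stable.

At $\mu=0$, the pair $(z',\xi)$ is autonomous and $z$ implements the reference base. At
$\mu=1$, the state $z$ is autonomous, $z'$ influences no other variable, and $\xi$ implements
$(a,c,e)$. At either end, scale the triangular couplings of the redundant states to zero,
and move their Hurwitz diagonal blocks linearly to $-I$. This preserves stability, and the
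redundant states become decoupled damped oscillators with their own channels. We obtain a
Lipschitz path between padded copies of the two bases.

\emph{Augmentation.} The reference controller is the result of the construction in
Theorem~\ref{th:main} for the reference base with $\delta=\gamma=\sigma=1$. Along the path,
let $\delta,\gamma$ move from $1$ to sufficiently small values. Carry out
Sections~\ref{sec:aug}--\ref{sec:main} for all $\mu$ simultaneously. In doing so, represent
each rational function by a numerator of bounded degree and a denominator
$\chi_1(s)\chi_2(-s)$, where $\chi_1,\chi_2$ are real monic Hurwitz polynomials of fixed
degrees and all coefficients are Lipschitz in $\mu$.

Sums, products, the operations $\sim$ and $\#$, the extraction of Laurent coefficients at
infinity, and the realization of memories all preserve Lipschitz dependence. The only other
operations are the inversion of $(1-s^2)\Gamma\Gamma^\sim$ and the factorization in
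Lemma~\ref{lem:sos}. Both require the Hurwitz factor of a real even polynomial of constant
degree which is positive on the imaginary axis. This factor is coprime to its reflection,
so it depends smoothly on the coefficients by the implicit function theorem. By
compactness, $\sigma$ and $\tau$ can be chosen independently of $\mu$. This gives a Lipschitz
family of riskless controllers with the required cost at $\mu=1$.

Finally, include the memory polynomial of the reference controller as a factor of the
memory polynomial of the family. At $\mu=0$, the rows which define the reference penalty are
then available. They give a second riskless penalty matrix for the same linear part. The
condition $[H,J]=0$ is affine in $P$, so the segment between the two matrices consists of
riskless penalties. Prepending this segment and rescaling $\mu$ completes the proof.
\end{proof}

\begin{thebibliography}{99}
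\small
\bibitem{BV85} A.~Bensoussan and J.~H.~van Schuppen, Optimal control of partially
observable stochastic systems with an exponential-of-integral performance index,
\emph{SIAM J. Control Optim.} 23 (1985), 599--613.
\bibitem{DKG12} R.~Demkowicz-Dobrza\'nski, J.~Ko{\l}ody\'nski and M.~Gu\c{t}\u{a}, The
elusive Heisenberg limit in quantum-enhanced metrology, \emph{Nature Commun.} 3 (2012), 1063.
\bibitem{EMD11} B.~M.~Escher, R.~L.~de Matos Filho and L.~Davidovich, General framework for
estimating the ultimate precision limit in noisy quantum-enhanced metrology,
\emph{Nature Phys.} 7 (2011), 406--411.
\bibitem{GD88} K.~Glover and J.~C.~Doyle, State-space formulae for all stabilizing
controllers that satisfy an $H_\infty$-norm bound and relations to risk sensitivity,
\emph{Systems Control Lett.} 11 (1988), 167--172.
\bibitem{GJ09} J.~Gough and M.~R.~James, The series product and its application to quantum
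feedforward and feedback networks, \emph{IEEE Trans. Automat. Control} 54 (2009), 2530--2544.
\bibitem{HP84} R.~L.~Hudson and K.~R.~Parthasarathy, Quantum Ito's formula and stochastic
evolutions, \emph{Commun. Math. Phys.} 93 (1984), 301--323.
\bibitem{J73} D.~H.~Jacobson, Optimal stochastic linear systems with exponential performance
criteria and their relation to deterministic differential games, \emph{IEEE Trans. Automat.
Control} 18 (1973), 124--131.
\bibitem{JNP08} M.~R.~James, H.~I.~Nurdin and I.~R.~Petersen, $H^\infty$ control of linear
quantum stochastic systems, \emph{IEEE Trans. Automat. Control} 53 (2008), 1787--1803.
\bibitem{LGK17} M.~Levitt, M.~Gu\c{t}\u{a} and T.~Kypraios, Identification and estimation of
quantum linear input-output systems, arXiv:1712.08531.
\bibitem{NJP09} H.~I.~Nurdin, M.~R.~James and I.~R.~Petersen, Coherent quantum LQG control,
\emph{Automatica} 45 (2009), 1837--1846.
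\bibitem{SP12} A.~J.~Shaiju and I.~R.~Petersen, A frequency domain condition for the physical
realizability of linear quantum systems, \emph{IEEE Trans. Automat. Control} 57 (2012),
2033--2044.
\bibitem{SRZ12} K.~Stannigel, P.~Rabl and P.~Zoller, Driven-dissipative preparation of
entangled states in cascaded quantum-optical networks, \emph{New J. Phys.} 14 (2012), 063014.
\bibitem{TZL23} Y.~Tang, Y.~Zheng and N.~Li, Analysis of the optimization landscape of linear
quadratic Gaussian (LQG) control, \emph{Math. Program.} 202 (2023), 399--444.
\bibitem{T24} M.~Tsang, Quantum reversal: a general theory of coherent quantum absorbers,
arXiv:2402.02502.
\bibitem{VJP19} I.~G.~Vladimirov, M.~R.~James and I.~R.~Petersen, Measurement-based feedback
control of linear quantum stochastic systems with quadratic-exponential criteria,
arXiv:1912.11687.
\bibitem{VP23} I.~G.~Vladimirov and I.~R.~Petersen, Quadratic-exponential coherent feedback
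control of linear quantum stochastic systems, arXiv:2308.03918.
\bibitem{VPJ18} I.~G.~Vladimirov, I.~R.~Petersen and M.~R.~James, Multi-point Gaussian states,
quadratic-exponential cost functionals, and large deviations estimates for linear quantum
stochastic systems, arXiv:1707.09302.
\bibitem{VPJ19} I.~G.~Vladimirov, I.~R.~Petersen and M.~R.~James, Frequency-domain computation
of quadratic-exponential cost functionals for linear quantum stochastic systems,
arXiv:1911.03031.
\bibitem{VPJ21} I.~G.~Vladimirov, I.~R.~Petersen and M.~R.~James, Quadratic-exponential
functionals of Gaussian quantum processes, arXiv:2103.09279.
\bibitem{W81} P.~Whittle, Risk-sensitive linear/quadratic/Gaussian control, \emph{Adv. Appl.
Probab.} 13 (1981), 764--777.
\end{thebibliography}

\end{document}
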